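# NONNEGATIVE POLYNOMIAL OPTIMIZATION OVER THE UNIT SPHERE: THE EXACT APPROXIMATION EXPONENT FOR MONOTONE CIRCUITS, UNLESS FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization over the unit sphere of a form with nonnegative coefficients that is given by a monotone arithmetic circuit, so that its degree $d$ may grow with the number $n$ of variables. The convex relaxation of Zhou, Caccetta, Teo, and Wu has approximation bound $n^{-(d-2)/2}$. For circuits of polynomial size and degree at most $n^\gamma$, put $\beta=\min\{\gamma,1\}/2$. We show that, for every $\varepsilon>0$, a deterministic polynomial-time algorithm attains the bound $n^{-(\beta+\varepsilon)d}$, and that none attains $n^{-(\beta-\varepsilon)d}$ unless FPT = W[1]. Thus, if FPT ≠ W[1], the exponent $1/2$ of the convex relaxation is optimal for these circuits exactly when $\gamma\ge1$. The algorithm also applies to products of spheres.

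**Key words.** nonnegative polynomial, spherical constraint, monotone circuit, approximation algorithm, hardness of approximation

**AMS subject classifications.** 90C26, 90C60, 68Q17, 15A69

## 1. Introduction

Maximizing a nonnegative polynomial over unit spheres is the problem behind best rank-one approximation of nonnegative tensors and several notions of hypergraph spectral radius. Let $f(x^1,\dots,x^r)$ have nonnegative coefficients and be homogeneous of degree $d_i\ge1$ in the block $x^i\in\mathbb R^{n_i}$. Put $d=\sum d_i$ and $n=\sum n_i\ge2$. We consider

$$(P)\qquad \|f\|:=\max f(x^1,\dots,x^r)\quad\text{s.t. }\ \|x^i\|=1,\ \ i=1,\dots,r.$$

The three models of Zhou, Caccetta, Teo, and Wu [15] are the special cases $(P^1)$, where $r=1$; $(P^2)$, where $r=2$; and $(P^d)$, where all $d_i=1$.

A list of coefficients can have about $n^d$ entries. Polynomials of high degree are therefore usually specified by a rule for evaluating them, such as a tensor network or the nested sums and products used in geometric programming [4]. The following model covers nested sums and products of nonnegative forms.

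A *monotone circuit* of size $s$ is a list of $s$ forms, called *gates*, that ends with $f$. The first $n$ gates are the variables. Every later gate is either the product of two earlier gates, or a positive rational linear combination of two earlier gates that have the same degree in each block. *Polynomial time* means polynomial in $d$ and in the bit length of the circuit.

DEFINITION 1.1. *An algorithm for $(P)$ has approximation bound $C\in(0,1]$ if it returns nonzero rational vectors whose normalizations satisfy $f(x^1,\dots,x^r)\ge C\|f\|$.*

For explicitly given forms of fixed degree, $(P^1)$ is NP-hard [12, 15]. He, Li, and Zhang [10] obtained a bound of order $n^{-(d-2)/2}$ for arbitrary coefficients. For nonnegative coefficients, the bound $n^{-(d-2)/2}$ was obtained in [15] from a convex relaxation with only $n$ variables. (The uniform vector gives $n^{-d/2}$.) The power methods in [15] use $f$ only through its gradient.

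Barak, Kelner, and Steurer [1] later gave additive approximations for nonnegative forms. Bhattiprolu et al. [3] improved the multiplicative bound to $2^{-O(d)}n^{-(d-2)/4}$, in time $n^{O(d)}$; see [8] for a recent account. That running time is not polynomial in the size of a circuit. This leaves the question of whether the exponent $1/2$ of [15] can be beaten for circuits, and by how much.

**Contributions.** We answer this question for circuits of polynomial size, assuming FPT ≠ W[1]. The assumption says that no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $\phi(k)N^{O(1)}$ with $\phi$ computable [7]. All algorithms in this paper are deterministic.

THEOREM 1.2. *Fix rational $\gamma>0$ and $c>1$. Let $\beta=\min\{\gamma,1\}/2$ and $0<\varepsilon<\beta$. Consider $(P^1)$ for monotone circuits with $d\le n^\gamma$ and $s\le n^c$.*

(i) *There is a polynomial-time algorithm with approximation bound $n^{-(\beta+\varepsilon)d}$.*

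(ii) *Unless FPT = W[1], there is no polynomial-time algorithm with approximation bound $n^{-(\beta-\varepsilon)d}$.*

Part (i) follows by applying the next theorem with $\varepsilon/c$ in place of $\varepsilon$.

THEOREM 1.3. *For every fixed $\varepsilon>0$, problem $(P)$ for monotone circuits has a polynomial-time algorithm with approximation bound*
$$s^{-\varepsilon d}\prod_{i=1}^r\min\{d_i,n_i\}^{-d_i/2}.$$

TABLE 1. *Approximation bounds. The last two columns concern monotone circuits of size at most $n^c$.*

| Model | Bound in [15] | Attained here | Unattainable unless FPT = W[1] |
|---|---|---|---|
| $(P^1)$, $d\le n^\gamma$, $\gamma<1$ | $n^{-(d-2)/2}$ | $n^{-(\gamma/2+\varepsilon)d}$ | $n^{-(\gamma/2-\varepsilon)d}$ |
| $(P^1)$, $d\le n^\gamma$, $\gamma\ge1$ | $n^{-(d-2)/2}$ | no improvement | $n^{-(1/2-\varepsilon)d}$ |
| $(P^d)$ | $(n_1\cdots n_d)^{-(d-2)/(2d)}$ | $n^{-\varepsilon d}$ | no claim |

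The algorithm needs a subroutine for tensors of fixed order that loses only a factor $n^\varepsilon$. The bound of [3] is not sufficient for this, so section 2 supplies such a subroutine. In section 3, we cut a circuit into pieces of bounded degree and prove Theorem 1.3. Section 4 gives the reduction that proves Theorem 1.2(ii). Section 5 lists what remains open.

We end this section with notation. We write $[n]=\{1,\dots,n\}$, and $y\vee y'$ for the coordinatewise maximum. Logarithms are natural and $H$ is Shannon entropy. We often use Gibbs' inequality: $-\mathbb E\log\mu(X)\ge H(X)$ whenever $\mu\ge0$ has total mass at most 1. The maximum in $(P)$ is attained at nonnegative vectors, and $\|\cdot\|$ is subadditive and submultiplicative on nonnegative forms.

## 2. Tensors of fixed order

Let $\mathcal A=(a_e)_{e\in[n]^m}$ be a nonzero nonnegative tensor, where $n\ge2$. Let $F_{\mathcal A}$ be its multilinear form, and let $\|\mathcal A\|$ be the maximum of $F_{\mathcal A}$ over $m$ unit spheres.

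A *weight* is a nonnegative function $\mu$ on $[n]^m$ of total mass at most 1. Its $i$th marginal is denoted by $\mu^i$. The vectors $\sqrt{\mu^i}$ have norm at most 1, and we put
$$\operatorname{val}(\mu)=F_{\mathcal A}\big(\sqrt{\mu^1},\dots,\sqrt{\mu^m}\big).$$
From weights $\mu$ and $\nu$ we form the weights
$$(\mathsf P\mu)(e)=\frac{a_e\prod_i\sqrt{\mu^i(e_i)}}{\operatorname{val}(\mu)},\qquad \mathsf R_i(\mu,\nu)(e)=\nu^i(e_i)\,\frac{\mu(e)}{\mu^i(e_i)}.$$
A quotient with zero denominator is read as zero.

Let $\mathcal Q_0$ consist of the uniform distribution and all point masses. Let $\mathcal Q_{t+1}$ consist of $\mathcal Q_t$ together with all $\mathsf P\mu$ and $\mathsf R_i(\mu,\nu)$ with $\mu,\nu\in\mathcal Q_t$.

Rounding by square roots of marginals is used in [1], and $\mathsf R_i$ is a step of iterative proportional fitting [6]. Guessing a few indices and propagating them is in the spirit of [2]. Inequality (2.1) below is one direction of the entropic duality in [5].

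LEMMA 2.1. *Let $J\ge2$ be an integer and let $t^*=mJ^{2J}$. Then*
$$v^*:=\max_{\mu\in\mathcal Q_{t^*}}\operatorname{val}(\mu)\ \ge\ n^{-(m+1)(m+2)/(2J)}\|\mathcal A\|.$$

*Proof.* Let $x^1,\dots,x^m\ge0$ be optimal unit vectors. Let $X=(X_1,\dots,X_m)$ take the value $e$ with probability $a_e\prod_i x^i_{e_i}/\|\mathcal A\|$. Gibbs' inequality for the squared coordinates of each $x^i$ gives
$$\mathbb E\log a_X+H(X)-\tfrac12\sum_iH(X_i)\ge\log\|\mathcal A\|.\tag{2.1}$$

We construct integers $0=t_0\le\dots\le t_J$ and random weights $\mu_j\in\mathcal Q_{t_j}$, jointly distributed with $X$. Write $W_j=(\mu_0,\dots,\mu_j)$ and
$$\kappa_j=-\mathbb E\log\mu_j(X),\qquad \kappa_j^i=-\mathbb E\log\mu_j^i(X_i),$$
$$h_j=H(X\mid W_j),\qquad h_j^i=H(X_i\mid W_j),\qquad \lambda_j=J^{2(j-J)}\log n.$$

Let $\mu_0$ be uniform. For $j=1,\dots,J-1$ in turn, choose $t_j\ge t_{j-1}$ and the conditional law of $\mu_j\in\mathcal Q_{t_j}$ given $(X,W_{j-1})$ so as to minimize
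$$\tfrac jJ\,\kappa_j-h_j+\lambda_jt_j.\tag{2.2}$$
The choice $\mu_j=\mu_{j-1}$ has finite cost, so only finitely many values of $t_j$ matter. For each of them the cost is lower semicontinuous on a compact set of laws. Hence the minimum exists.

Finally, let $\mu_J$ be the point mass at $X$ and let $t_J=t_{J-1}$. Then $\kappa_J,\kappa_J^i,h_J,h_J^i$ all vanish. We now compare the minimizers with three kinds of competitors.

*Keeping the previous weight.* For $0\le j<J$,
$$\tfrac{j+1}J(\kappa_j-\kappa_{j+1})\ge h_j-h_{j+1}+\lambda_{j+1}(t_{j+1}-t_j).\tag{2.3}$$
For $j<J-1$, this follows from the competitor $(\mu_j,t_j)$ at stage $j+1$. For $j=J-1$, it is Gibbs' inequality conditional on $W_{J-1}$.

Since $h_j\ge h_{j+1}$, the numbers $\kappa_j\ge0$ decrease from $\kappa_0=m\log n$. Therefore
$$\lambda_{j+1}(t_{j+1}-t_j)\le m\log n.\tag{2.4}$$
In particular, $t_J\le t^*$.

*Replacing one marginal.* For $0\le j<J$ and $i\in[m]$, we claim that
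$$\tfrac jJ(\kappa_j^i-\kappa_{j+1}^i)\le h_j^i-h_{j+1}^i+(m+1)J^{-2}\log n.\tag{2.5}$$
This is clear for $j=0$. For $j\ge1$, draw $\nu$ from the conditional law of $\mu_{j+1}$ given $(X_i,W_j)$, conditionally independently of $X$. Put $\mu'=\mathsf R_i(\mu_j,\nu)\in\mathcal Q_{t_{j+1}+1}$.

The triples $(X_i,W_j,\nu)$ and $(X_i,W_j,\mu_{j+1})$ have the same law. Hence
$$-\mathbb E\log\mu'(X)=\kappa_{j+1}^i+\kappa_j-\kappa_j^i,$$
$$H(X\mid W_{j-1},\mu')\ge H(X\mid W_j,\nu)=h_{j+1}^i+h_j-h_j^i.$$
Using $\mu'$ as a competitor in (2.2) gives (2.5) with error term $\lambda_j(t_{j+1}-t_j+1)$. By (2.4) and $\lambda_j=J^{-2}\lambda_{j+1}\le J^{-2}\log n$, this term is at most $(m+1)J^{-2}\log n$.

*Applying $\mathsf P$.* Put $\Phi_j=\kappa_j-\frac12\sum_i\kappa_j^i$. For $1\le j\le J$,
$$\mathbb E\log a_X+\Phi_j\le\log v^*+J^{-1}\log n.\tag{2.6}$$
For $j<J$, use the competitor $\mu'=\mathsf P\mu_j\in\mathcal Q_{t_j+1}$. It satisfies $H(X\mid W_{j-1},\mu')\ge h_j$ and
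$$-\mathbb E\log\mu'(X)\le-\mathbb E\log a_X+\tfrac12\sum_i\kappa_j^i+\log v^*.$$
This gives (2.6), because $J\lambda_j/j\le J^{-1}\log n$. For $j=J$, note that every entry $a_e$ is the value of a point mass.

To finish, put $\Psi_j=h_j-\frac12\sum_ih_j^i$. Combining (2.3) with half the sum of (2.5) over $i$, we obtain
$$\tfrac jJ(\Phi_j-\Phi_{j+1})\ge\Psi_j-\Psi_{j+1}-\frac{\kappa_j-\kappa_{j+1}}J-\frac{m(m+1)}{2J^2}\log n.$$
Sum over $0\le j<J$. Since $\Phi_J=\Psi_J=\kappa_J=0$,
$$\frac1J\sum_{j=1}^J\Phi_j\ge\Psi_0-\Big(m+\frac{m(m+1)}2\Big)\frac{\log n}J.$$
Add $\mathbb E\log a_X$ to both sides. Bounding the left side by (2.6) and the right side by (2.1) proves the lemma. □

THEOREM 2.2. *Fix $m$ and $\delta>0$. Given a rational nonnegative tensor $\mathcal A$ of order $m$ and dimension $n\ge2$, one can find in polynomial time nonnegative rational vectors $x^1,\dots,x^m$ of norm at most 1 such that $F_{\mathcal A}(x^1,\dots,x^m)\ge n^{-\delta}\|\mathcal A\|$.*

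*Proof.* Take $J\ge\max\{2,(m+1)(m+2)/\delta\}$. Since $|\mathcal Q_{t+1}|\le(m+2)|\mathcal Q_t|^2$, the set $\mathcal Q_{t^*}$ has polynomial size.

Its members are given by expressions of constant depth in sums of nonnegative numbers, products, quotients, and square roots. No cancellation occurs, so they can be evaluated to any fixed relative accuracy in polynomial time.

Choose a member of nearly largest value and round the vectors $\sqrt{\mu^i}$ down, losing in all at most a factor $2^{\delta/2}\le n^{\delta/2}$. Now apply Lemma 2.1. □

## 3. An algorithm for monotone circuits

In this section we prove Theorem 1.3. Fix $m=\lceil4/\varepsilon\rceil$ and $\delta=\varepsilon/2$, and discard all gates of degree greater than $d$. When a gate is expanded, each sum gate contributes at most $d$ of its coefficients to any one term. Consequently all numbers below have polynomial bit length.

Write $\deg_i g$ for the degree of a form $g$ in the $i$th block, and $\deg g$ for its total degree. Call $y=(y^1,\dots,y^r)$ *admissible* for $g$ if its coordinates lie in $[0,1]$ and $\|y^i\|^2\le\deg_i g$ for all $i$. If $y$ and $y'$ are admissible for $g$ and $g'$, then $y\vee y'$ is admissible for $gg'$.

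LEMMA 3.1. *Let $g$ be an explicitly given nonnegative form, homogeneous in each block, with $\deg g\le m$. In polynomial time one can find an admissible $y(g)$ such that $g(y(g))\ge n^{-\delta\deg g}\|g\|$.*

*Proof.* If $g$ is constant, take $y(g)=0$. Otherwise, list the variables of each monomial block by block. This defines a nonnegative tensor $\mathcal A$ of order $\deg g$ that has $\deg_i g$ modes supported on block $i$ and satisfies $F_{\mathcal A}(y,\dots,y)=g(y)$. In particular, $\|\mathcal A\|\ge\|g\|$.

Apply Theorem 2.2, restrict each resulting vector to its block, and let $y(g)$ be the coordinatewise maximum of these vectors. □

For a product gate $h$, denote its factors by $h'$ and $h''$, where $\deg h'\ge\deg h''$. The next lemma is a form of the expansion of Valiant et al. [14].

LEMMA 3.2. *Let $g$ be a gate with $\deg g>m$. Let $\mathcal H(g)$ be the set of product gates $h$ such that*
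$$\deg h'\le\deg g-m<\deg h\le\deg g.$$
*In polynomial time one can compute explicit nonnegative forms $c_{g,h}$, homogeneous in each block and of degree less than $m$, such that*
$$g=\sum_{h\in\mathcal H(g)}c_{g,h}\,h'h''.\tag{3.1}$$

*Proof.* Put $\theta=\deg g-m\ge1$. In circuit order, we express each gate $u$ with $\theta<\deg u\le\deg g$ as $\sum_{h\in\mathcal H(g)}c_{u,h}h$. Such a gate is not a variable, so there are three cases.

- If $u$ is a sum gate, combine the expressions of its two summands.
- If $u$ is a product gate with $\deg u'\le\theta$, then $u\in\mathcal H(g)$.
- If $u$ is a product gate with $\deg u'>\theta$, then $\deg u''<m$. Multiply the expression of $u'$ by the explicit expansion of $u''$.

By induction, a nonzero $c_{u,h}$ has degree $\deg_iu-\deg_ih$ in block $i$. Its total degree is less than $m$, so it has at most $n^m$ monomials. □

ALGORITHM 3.1.

**Step 0.** For each gate $g$ with $\deg g\le m$, compute $y(g)$ by Lemma 3.1.

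**Step 1.** Process the other gates $g$ in order of increasing degree. Compute the expansion (3.1). For every $h$ with $c_{g,h}\ne0$, compute $y(c_{g,h})$ by Lemma 3.1 and form the candidate
$$y(c_{g,h})\vee y(h')\vee y(h'').$$
Let $y(g)$ be a candidate at which $g$ is largest.

**Step 2.** Return $y(f)$.

*Proof of Theorem 1.3.* Algorithm 3.1 runs in polynomial time, and every $y(g)$ is admissible for $g$. Put $b(j)=0$ for $j\le m$ and $b(j)=2j/m-1$ for $j>m$. We show by induction on the degree that
$$\|g\|\le s^{b(\deg g)}\,n^{\delta\deg g}\,g(y(g)).\tag{3.2}$$

For $\deg g\le m$, this is Lemma 3.1. Otherwise, (3.1) shows that $\|g\|\le s\|c_{g,h}\|\|h'\|\|h''\|$ for some $h$. Since all forms are nonnegative,
$$g(y(g))\ge c_{g,h}(y(c_{g,h}))\cdot h'(y(h'))\cdot h''(y(h'')).$$
It therefore suffices to check that $1+b(j')+b(j'')\le b(j)$, where $j,j',j''$ are the degrees of $g,h',h''$.

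- If $j''>m$, this follows from $j'+j''\le j$.
- If $j'>m\ge j''$, it follows from $j'\le j-m$.
- If $j'\le m$, it follows from $j>m$.

This proves (3.2).

Since $n\le s$ and $2/m+\delta\le\varepsilon$, the output $y=y(f)$ satisfies $f(y)\ge s^{-\varepsilon d}\|f\|>0$. In particular, every block $y^i$ is nonzero. Admissibility gives $\|y^i\|^2\le\min\{d_i,n_i\}$, and normalizing the blocks yields the stated bound. □

## 4. Hardness of approximation

We now show that the factor $\min\{d,n\}^{d/2}$ lost in the last normalization is essentially unavoidable.

A circuit can be read as a game in which a player chooses at the sums and chance chooses at the products. Each strategy contributes one monomial. The maximum of that monomial on the sphere is determined by the entropy of the variable at which the game ends. In the game below, a player who knows a clique keeps this entropy small. If there is no clique, the final variable must reveal almost all of the random choices.

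Expanding graphs were applied to monotone minimization problems by Umans [13], and hashing was applied to monotone Boolean circuits by Marx [11]. We use both ideas. Those works bound the number of inputs in a solution, whereas here we must bound an entropy.

### 4.1. Lossless expanders

We use the following published theorem.

THEOREM 4.1 (Guruswami, Umans, and Vadhan [9]). *Fix $\alpha>0$. For all integers $2\le K\le L$ and all $0<\eta<1$, there is an explicit, polynomial-time computable map $\Gamma:[L]\times[\Delta]\to[M]$ with*
$$\Delta=O\big((\log L)(\log K)/\eta\big)^{1+1/\alpha},\qquad M\le\Delta^2K^{1+\alpha},$$
*such that $|\Gamma(S\times[\Delta])|\ge(1-\eta)\Delta|S|$ whenever $S\subseteq[L]$ and $|S|\le K$.*

The next lemma is a standard consequence of such expansion.

LEMMA 4.2. *Let $\eta\le1/\log K$. Let $Y$ take at most $K$ values in $[L]$, and let $Z$ be uniform on $[\Delta]$ and independent of $Y$. Then $H(Y\mid\Gamma(Y,Z))\le2$.*

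*Proof.* List the values $y_1,y_2,\dots$ of $Y$ in order of decreasing probability $p_1\ge p_2\ge\cdots$, and extend the sequence $p_j$ by zeros. Put $e_j=|\Gamma(\{y_1,\dots,y_j\}\times[\Delta])|$.

Decode $w\in[M]$ as the first $y_j$ adjacent to it. The probability of success is at least
$$\frac1\Delta\sum_jp_j(e_j-e_{j-1})=\frac1\Delta\sum_j(p_j-p_{j+1})e_j\ge(1-\eta)\sum_j(p_j-p_{j+1})j=1-\eta.$$
By Fano's inequality, the conditional entropy is at most $\log2+\eta\log K\le2$. □

### 4.2. The circuit

Fix an integer $C\ge10$ and put $\alpha=1/C$. Let $G$ be a simple graph on $N$ vertices, and let $k\ge3$.

Choose a prime $q$ with $N\le q^k\le2^kN$. Identify the vertices of $G$ with distinct polynomials over $\mathbb F_q$ of degree less than $k$. Put
$$R=4Ck,\qquad K=q^R,\qquad \ell=\binom k2,\qquad T=R\ell,\qquad B=T+R.$$
Then $N\le K\le(2^kN)^{4C}$ and $q^{k+1}N^2\le q^{4k}=K^\alpha$. Let $\Gamma$ be given by Theorem 4.1 with $L=K^3$ and $\eta=1/\lceil\log K\rceil$.

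Call a quantity *small* if it is at most $\phi(k)(\log K)^{\phi(k)}$ for a computable function $\phi$. For example, $T$, $B$, $\Delta^T$, and $k^Re^{2T}$ are small. We assume that $N$ exceeds a suitable computable function of $k$, since otherwise the clique problem can be solved by exhaustive search. Each of the finitely many small quantities used below is then at most $K^\alpha$.

In particular, $MN^2\le K^3$. We may therefore regard a triple $(w,u,v)$, where $w\in[M]$ and $u,v$ are vertices, as an element of $[L]$.

Divide the *steps* $\tau=1,\dots,T$ into $R$ consecutive *rounds* of length $\ell$. Assign a pair $i_\tau<j_\tau$ in $[k]$ to each step, so that every round contains every pair once. For $a\in\mathbb F_q$ and $b\in\mathbb F_q^k$, let
$$E_\tau(a,b)=\{(u,v):\ uv\text{ is an edge of }G,\ \ u(a)=b_{i_\tau},\ \ v(a)=b_{j_\tau}\}.$$

The variables are $x_{z,w}$, where $z\in[\Delta]^T$ and $w\in[M]$. Working backward, define forms $U_\rho(z,w)$ for $z\in[\Delta]^{\rho\ell}$, and forms $V_\tau(z,w,a,b)$ for $z\in[\Delta]^{\tau-1}$, by

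$$U_R(z,w)=x_{z,w}^B,\tag{4.1}$$

$$U_{\rho-1}(z,w)=\prod_{a\in\mathbb F_q}\ \sum_{b\in\mathbb F_q^k}V_{(\rho-1)\ell+1}(z,w,a,b),\tag{4.2}$$

$$V_\tau(z,w,a,b)=\sum_{(u,v)\in E_\tau(a,b)}\ \prod_{\zeta\in[\Delta]}V_{\tau+1}\big(z\zeta,\ \Gamma((w,u,v),\zeta),\ a,\ b\big).\tag{4.3}$$

Here $z\zeta$ denotes concatenation. When $\tau=\rho\ell$ ends a round, the factor $V_{\tau+1}(z',w',a,b)$ in (4.3) is replaced by $U_\rho(z',w')$. Thus $a$ and $b$ are forgotten after each round, which keeps the circuit small.

Let $f=U_0(\emptyset,1)$. Forms that vanish identically are detected and removed during the construction. If $f\ne0$, it is homogeneous of degree
$$d=BK\Delta^T,\qquad K\le d\le K^{1+\alpha}.\tag{4.4}$$

There are at most $(T+R+1)\Delta^TM$ choices of a level $U_\rho$ or $V_\tau$ together with $z$ and $w$. Each choice requires at most $q^{k+1}N^2(\Delta+1)+B$ gates. Since $M\le\Delta^2K^{1+\alpha}$, the form $f$ has a monotone circuit with at most $K^{1+3\alpha}$ gates, including the variables. This circuit can be built in time polynomial in $K$.

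### 4.3. The optimal value

A *strategy* selects a term in every sum (4.2) or (4.3) that is reached, as a function of the product indices $a$ and $\zeta$ encountered so far. By distributivity, $f$ is the sum over all strategies of one monomial each.

A strategy makes at most $(T+R)K\Delta^T=d$ selections. Each selection has at most $\max\{q^k,N^2\}\le K^\alpha$ options. Hence
$$\text{the number of strategies is at most }K^{\alpha d}.\tag{4.5}$$

Fix a strategy. Let the product indices $A=(A_1,\dots,A_R)\in\mathbb F_q^R$ and $Z=(Z_1,\dots,Z_T)\in[\Delta]^T$ be uniform and independent. Let $(u_\tau,v_\tau)$ be the edge selected at step $\tau$, and put
$$w_0=1,\qquad Y_\tau=(w_{\tau-1},u_\tau,v_\tau),\qquad w_\tau=\Gamma(Y_\tau,Z_\tau).$$
If $\pi$ is the law of $(Z,w_T)$, then the monomial of the strategy is
$$\prod_{z,w}x_{z,w}^{\,d\pi(z,w)}.\tag{4.6}$$

LEMMA 4.3. *If $G$ has a $k$-clique, then $\|f\|\ge K^{-\alpha d/2}$.*

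*Proof.* Let $c_1,\dots,c_k$ be a clique. Select $b=(c_1(a),\dots,c_k(a))$ in (4.2), and select $(c_{i_\tau},c_{j_\tau})$ in (4.3).

The selected edges do not depend on $A$, so $w_T$ is a function of $Z$ alone. The monomial (4.6) therefore involves only $\Delta^T$ variables. Set these equal to $\Delta^{-T/2}$ and all other variables to zero. This gives $\|f\|\ge\Delta^{-Td/2}\ge K^{-\alpha d/2}$. □

LEMMA 4.4. *If $G$ has no $k$-clique, then $\|f\|\le K^{-(1-3\alpha)d/2}$.*

*Proof.* Fix a strategy and write $Y=(Y_1,\dots,Y_T)$. We show that $Y$ nearly determines $A$, and that $(Z,w_T)$ nearly determines $Y$.

In round $\rho$, say that step $\tau$ gives the vertex $u_\tau$ to the index $i_\tau$ and the vertex $v_\tau$ to the index $j_\tau$. If every index received only one vertex, these vertices would form a $k$-clique. So some index $i$ receives two distinct vertices $u$ and $u'$. The first such pair is determined by $Y$, and
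$$u(A_\rho)=b_i=u'(A_\rho).$$
The nonzero polynomial $u-u'$ has fewer than $k$ roots. Hence
$$H(A\mid Y)\le R\log k.\tag{4.7}$$

Next, $Y_\tau$ is a function of $(A,Z_1,\dots,Z_{\tau-1})$. Conditionally on $Z_1,\dots,Z_{\tau-1}$, it thus takes at most $q^R=K$ values and is independent of $Z_\tau$. Lemma 4.2, followed by further conditioning, gives $H(Y_\tau\mid w_\tau,Z)\le2$.

For $\tau<T$, the state $w_\tau$ is a component of $Y_{\tau+1}$. The chain rule, applied in the order $\tau=T,\dots,1$, now yields
$$H(Y\mid w_T,Z)\le2T.\tag{4.8}$$

Since $A$ and $Z$ are independent, (4.7) and (4.8) imply
$$\log K=H(A\mid Z)\le H(w_T\mid Z)+2T+R\log k.$$
As $k^Re^{2T}\le K^\alpha$, it follows that $H(\pi)\ge H(w_T\mid Z)\ge(1-\alpha)\log K$.

By Gibbs' inequality, the monomial (4.6) is at most $e^{-dH(\pi)/2}\le K^{-(1-\alpha)d/2}$ on the unit sphere. Summing over strategies and using (4.5) proves the lemma. □

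*Proof of Theorem 1.2(ii).* Suppose that an algorithm with bound $n^{-(\beta-\varepsilon)d}$ exists, and choose $C$ so that $4\alpha<\varepsilon$. Given $(G,k)$, construct $f$. If $f=0$, then $G$ has no $k$-clique by Lemma 4.3.

Otherwise, add unused variables until their total number is
$$n=\big\lceil K^{(1+3\alpha)/(2\beta)}\big\rceil.$$
This does not change $\|f\|$. Since $2\beta\le1$, the circuit has size at most $2n$, which is at most $n^c$ for large $N$. By (4.4), $d\le n^{2\beta}\le n^\gamma$. The instance therefore belongs to the class in the theorem.

For large $N$ we have $n\le K^{(1+4\alpha)/(2\beta)}$, and so
$$n^{\beta-\varepsilon}\le K^{(1+4\alpha)(1/2-\varepsilon)}\le K^{1/2+2\alpha-\varepsilon}<K^{1/2-2\alpha}.$$

If $G$ has a $k$-clique, Lemma 4.3 shows that the algorithm returns a point whose normalization has value greater than
$$K^{-(1/2-2\alpha)d}\,K^{-\alpha d/2}=K^{-(1-3\alpha)d/2}.$$
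If $G$ has no $k$-clique, no such point exists, by Lemma 4.4. The comparison can be made in rational arithmetic after checking the sign and raising both sides to the power $2C$.

We have decided the clique problem in time $K^{O(1)}=(2^kN)^{O(1)}$, with an exponent independent of $k$. Hence FPT = W[1]. □

## 5. Conclusion

For monotone circuits of polynomial size and degree at most $n^\gamma$, the best polynomial-time approximation exponent for $(P^1)$ is $\min\{\gamma,1\}/2$, provided that FPT ≠ W[1]. The exponent of the convex relaxation in [15] can be improved whenever $\gamma<1$, and under this hypothesis it cannot be improved when $\gamma\ge1$.

The results have three limitations. First, the exponent in the running time of Algorithm 3.1 grows very rapidly as $\varepsilon$ decreases, so the algorithm is not practical and we report no experiments. Second, we do not prove Theorem 1.2(ii) under the weaker hypothesis P ≠ NP. Third, the hard instances have growing degree and reuse gates. They do not decide the exponent for formulas, or whether explicitly given forms of fixed degree admit a quasi-polynomial-time approximation scheme.
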